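# Nearly Optimal Working Set Selection for SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The progress of a decomposition algorithm for support vector machines is determined by its sequence of working sets. We ask how close an affordable selection rule can come to the best sequence for the problem at hand, chosen with complete knowledge of the kernel matrix and unlimited computation. For working sets of size two we propose transport-gain selection. After one preprocessing phase, it needs nearly linear memory and nearly linear time per iteration in the number $\ell$ of examples. Whatever the best sequence gains in $T$ iterations, the new rule gains any fixed fraction below one of that amount in $O(T\log^2\ell)$ iterations, and a fraction $1-\varepsilon$ in $\tilde O((T+\ell)/\varepsilon)$ iterations. This holds for every kernel, regularization parameter and starting point. Most violating pair, second order and hybrid maximum-gain selection can all be arbitrarily slower than the best sequence. Unless P = NP, the exponent of $1/\varepsilon$ is optimal, and no comparable rule exists for any larger working set size.

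**Keywords:** working set selection, sequential minimal optimization, support vector machines, instance optimality, graph spanners

## 1. Introduction

Support vector machines (SVMs) are commonly trained by sequential minimal optimization (SMO, Platt, 1999), which repeatedly optimizes two variables. The step on a given pair has a closed form, so the only decision is which pair to take.

Glasmachers and Igel (2006) took the pair of maximum functional gain as their ideal. They expected this greedy policy to need very few iterations. Because it requires the whole kernel matrix and quadratic time per iteration, they restricted the search to two cached matrix rows. This leaves two questions. Is the greedy policy the right ideal, or can a far-sighted sequence of working sets do much better? And how much must be given up when the kernel matrix cannot be stored?

We answer both by comparing, on each individual problem, with the best possible sequence of working sets. No sequence of pairs has an average gain of more than eight times the gain of the greedy pair at its starting point. A rule that stores only a sparse graph loses a further factor of $O(\log^2\ell)$. We present this rule and its guarantees, and then show that its preprocessing cost, its dependence on the accuracy and its restriction to pairs cannot be avoided.

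### 1.1 Support Vector Machine Learning

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$, $\ell\ge2$, be training examples with labels $y_i=\pm1$. Let $K_{ij}=\langle\Phi(x_i),\Phi(x_j)\rangle$ be the kernel matrix of a feature map $\Phi$. Absorbing the labels into the dual variables, we study

$$
\mathcal P\quad\begin{cases}\text{maximize}& f(\alpha)=v^{\mathsf T}\alpha-\tfrac12\alpha^{\mathsf T}K\alpha\\ \text{subject to}& \sum_i\alpha_i=z\quad\text{and}\quad L_i\le\alpha_i\le U_i\ \text{ for all } i.\end{cases}
$$

Our positive results hold for all $v$, $z$, all finite bounds and every positive semi-definite $K$. They therefore also cover support vector regression and one-class machines.

Our negative results use only *SVM problems*. These have $v=y$ and $z=0$, with $[L_i,U_i]=[0,C]$ if $y_i=+1$ and $[L_i,U_i]=[-C,0]$ if $y_i=-1$. They are started at $\alpha=0$. For an SVM problem we have $f(\alpha)\le y^{\mathsf T}\alpha=\|\alpha\|_1$ on the feasible region.

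### 1.2 Decomposition Algorithms

In iteration $t$, a decomposition algorithm picks a working set of at most $q$ indices. It obtains $\alpha^{(t)}$ from $\alpha^{(t-1)}$ by maximizing $f$ over these variables, and we call $g_t=f(\alpha^{(t)})-f(\alpha^{(t-1)})$ the *gain*. SMO is the case $q=2$.

Our benchmark is

$$
\Gamma^q_T(\alpha):=\sup\big\{f(\alpha^{(T)})-f(\alpha)\big\},
$$

where the supremum is over all runs of $T$ iterations from $\alpha^{(0)}=\alpha$ with working sets of size at most $q$. We write $\Gamma_T$ for the case $q=2$. No selection rule for SMO, whatever its cost, can gain more than $\Gamma_T(\alpha)$ in $T$ iterations.

### 1.3 Working Set Selection

At a feasible point let $G=\nabla f(\alpha)$. Let $r_i^+=U_i-\alpha_i$ and $r_i^-=\alpha_i-L_i$ be the room to increase and to decrease variable $i$.

The *most violating pair* (MVP) rule takes $i$ with maximal $G_i$ subject to $r_i^+>0$, and $j$ with minimal $G_j$ subject to $r_j^->0$. The *second order* rule of LIBSVM (Fan et al., 2005) keeps this $i$. It picks the violating partner $j$ whose gain would be largest without the box constraints.

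The *greedy* policy maximizes the gain over all pairs. The *maximum-gain* (MG) rule of Glasmachers and Igel (2006) maximizes it over the pairs that intersect the previous working set. Their *hybrid* rule (HMG) switches to MVP when both previous variables are close to a bound. They proved asymptotic convergence for the greedy policy and for HMG.

Known iteration bounds are stated in terms of problem parameters. Rate certifying pairs give bounds polynomial in $\ell$, $C$, the scale of the kernel and the inverse accuracy (Hush and Scovel, 2003; List and Simon, 2005). List and Simon (2009) obtain convergence rates for the LIBSVM rules.

The work closest to ours is by Ramesh et al. (2023), who build on Nutini et al. (2015) and relate greedy pair updates to steepest descent in the 1-norm. Under box constraints they analyze two rules. One takes quadratic time and has a rate depending on $\ell$. The other takes nearly linear time and has a dimension-free rate, but may change more than two variables. Both rates depend on a condition number. None of these results compares a rule with $\Gamma_T$, and we are not aware of an earlier guarantee of this kind.

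### 1.4 Related Methods

Planning-ahead SMO (Glasmachers, 2013) and conjugate SMO (Torres-Barrán et al., 2020) modify the step, whereas we change only the selection. Dhillon et al. (2011) use nearest neighbor search to speed up greedy selection of single coordinates.

We borrow several tools. The sparse graph in Section 2.2 is due to Thorup and Zwick (2005). The randomized search in Section 2.4 is a standard device (see Chan, 1999). Lemma 4 uses shortest path potentials, as in the duality theory of transport problems. Lemma 7 adapts the argument of DeVore and Temlyakov (1996) for matching pursuit, whose sharp rate is known to be suboptimal (Klusowski and Siegel, 2023). To obtain the optimal exponent, our rule favors steps that undo earlier ones. This is reminiscent of away steps in Frank-Wolfe methods (Lacoste-Julien and Jaggi, 2015).

## 2. Transport-Gain Working Set Selection

We view an SMO step as a transport of mass between two points in feature space. This allows us to replace the kernel matrix by a sparse graph, and the search over all pairs by shortest path computations.

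### 2.1 The SMO Step as a Transport

Suppose an iteration with any working set moves $\alpha$ to $\alpha+\Delta$. The direction $-\Delta$ is feasible at the new point, so optimality gives $\langle G-K\Delta,\Delta\rangle\ge0$. The gain $g=\langle G,\Delta\rangle-\frac12\Delta^{\mathsf T}K\Delta$ therefore satisfies

$$
2g\ \ge\ \langle G,\Delta\rangle\ \ge\ \Delta^{\mathsf T}K\Delta. \tag{1}
$$

For a pair we write $\Delta=\mu(\mathbf e_i-\mathbf e_j)$ with $\mu\ge0$, and say that the mass $\mu$ moves from $j$ to $i$. Let

$$
d(i,j)=\|\Phi(x_i)-\Phi(x_j)\|=\sqrt{K_{ii}+K_{jj}-2K_{ij}}.
$$

This distance obeys the triangle inequality, and we allow it to vanish. The gain equals $\mu(G_i-G_j)-\frac12\mu^2d(i,j)^2$, and (1) becomes

$$
2g\ \ge\ \mu(G_i-G_j)\ \ge\ \mu^2d(i,j)^2. \tag{2}
$$

### 2.2 A Sparse Substitute for the Kernel Matrix

Let $H$ be an undirected graph on $\{1,\dots,\ell\}$ with $m$ edges, where the edge $e=\{i,j\}$ has length $d_e=d(i,j)$. It has *stretch* $\rho\ge1$ if any $i$ and $j$ are joined by a path of length at most $\rho\,d(i,j)$. We recall the construction of Thorup and Zwick (2005), in order to show that it never stores $K$.

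Fix an integer $k\ge1$. Let $A_0=\{1,\dots,\ell\}$ and $A_k=\emptyset$. For $0<n<k$, form $A_n$ from $A_{n-1}$ by keeping the index $1$ and keeping every other index independently with probability $\ell^{-1/k}$. For each $i$ and each $n<k$, join $i$ to one nearest point of $A_n$, and to all $h\in A_n$ with $d(i,h)<d(i,A_{n+1})$. Here $d(i,\emptyset)=\infty$, and loops are omitted.

The stretch is $2k-1$. Given $i$ and $j$, take the largest $n<k$ for which one of them, say $i$, has $d(i,A_n)\le n\,d(i,j)$. Let $h$ be the chosen nearest point of $A_n$ to $i$. Then $d(j,h)\le(n+1)d(i,j)<d(j,A_{n+1})$. So the path $i,h,j$ lies in $H$, and its length is at most $(2n+1)d(i,j)$.

To count edges, list $A_n$ by distance from $i$. For $n<k-1$, the expected number of entries before the first member of $A_{n+1}$ is at most $\ell^{1/k}$. The expected size of $A_{k-1}$ is at most $1+\ell^{1/k}$. Hence the expected number of edges is at most $3k\ell^{1+1/k}$. We restart as soon as twice this number is exceeded, which requires at most two attempts on average. The edges created for $i$ depend only on row $i$ and the diagonal of $K$. An attempt is thus one sweep over the rows, and the result satisfies

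$$
\rho=2k-1,\qquad m\le 6k\,\ell^{1+1/k}. \tag{3}
$$

### 2.3 Estimating the Functional Gain

We record all past steps as a flow on $H$. Each edge carries a signed amount $\varphi_e$, initially zero. When mass $\mu$ moves from $j$ to $i$, we add $\mu$ units of flow along a simple path from $j$ to $i$. The net inflow at each index $i$ is then $\alpha_i-\alpha_i^{(0)}$.

A traversal of an edge is *backward* if it opposes a non-zero flow on that edge, and *forward* otherwise. Fix a parameter $\lambda\ge1$. A backward traversal of $e$ costs $d_e$ and a forward traversal costs $\lambda d_e$. Let $D(j,i)$ be the cost of a cheapest path from $j$ to $i$. The function $D$ need not be symmetric, but it obeys the triangle inequality and

$$
d(i,j)\le D(j,i)\le\Lambda\,d(i,j),\qquad\Lambda:=\lambda\rho. \tag{4}
$$

If $r_i^+>0$, $r_j^->0$ and $G_i>G_j$, we define the *score* $s(i,j)$ as the positive solution $\sigma$ of

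$$
G_i-G_j=\sigma D(j,i)+\frac{\sigma^2}{2r_i^+}+\frac{\sigma^2}{2r_j^-}. \tag{5}
$$

All other pairs have score zero. We will see that $s(i,j)^2/2$ is a lower bound on the gain of the pair. The first term on the right of (5) accounts for curvature, and the other two for clipping at the box.

### 2.4 The Transport-Gain Algorithm

> **Transport-Gain (TG) Working Set Selection in step $t$**
>
> 1. Find a pair $(i,j)$ of maximal score.
> 2. If this score is zero, stop.
> 3. Perform the ordinary SMO step on $\{i,j\}$, moving mass $\mu_t$ from $j$ to $i$.
> 4. Add $\mu_t$ units of flow along a cheapest simple path from $j$ to $i$.

If the algorithm stops, there is no violating pair, and the current point is optimal.

Step 1 does not have to enumerate pairs. For $\sigma\ge0$ put

$$
\psi_i=\min_{j:\,r_j^->0}\Big(G_j+\frac{\sigma^2}{2r_j^-}+\sigma D(j,i)\Big). \tag{6}
$$

One run of Dijkstra's algorithm with several sources computes all $\psi_i$. By (5), we have $\max_js(i,j)>\sigma$ exactly if $r_i^+>0$ and $G_i-\sigma^2/(2r_i^+)>\psi_i$. Call such an index a candidate.

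Start with $\sigma=0$. While candidates exist, draw one uniformly at random, find its best partner by a second run of Dijkstra's algorithm, and raise $\sigma$ to their score. Each round eliminates the drawn candidate and all candidates that are no better. The expected number of rounds is therefore at most $1+\frac12+\dots+\frac1\ell$. Step 1 takes $O((m+\ell\log\ell)\log\ell)$ expected operations and no kernel evaluations.

The following theorem is our main result. The algorithm is not told $T$.

**Theorem 1** *Consider problem $\mathcal P$, any feasible $\alpha^{(0)}$, a graph $H$ with $m$ edges and stretch $\rho$, and $\lambda\ge1$. Put $\Lambda=\lambda\rho$. For all $T\ge1$ and $0<\varepsilon<1$, SMO with TG selection has the following properties.*

*(i) Every iteration satisfies $g_t\ge\Gamma_T(\alpha^{(t-1)})/(8\Lambda^2T)$.*

*(ii) If $N\ge\Lambda^2T/\varepsilon^9$, then*

$$
f(\alpha^{(N)})-f(\alpha^{(0)})\ \ge\ (1-\varepsilon)\,\Gamma_T(\alpha^{(0)}). \tag{7}
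$$

*(iii) Inequality (7) also holds if $N\ge13\Lambda^2(T+m)/\varepsilon^{1+4/\lambda}$.*

Section 3 contains the proof. Taking $k=\lceil\log_2\ell\rceil$ in (3) gives the bounds announced in the abstract.

**Corollary 2** *TG selection can be run with $O(\ell\log\ell)$ numbers in memory besides the data. Its preprocessing uses $O(\ell^2)$ expected kernel evaluations. Each iteration uses two rows of $K$ and $O(\ell\log^2\ell)$ expected operations. For $\varepsilon\le\frac12$ it achieves (7) within*

$$
O\Big(\frac{T\log^2\ell}{\varepsilon^9}\Big)\qquad\text{and}\qquad O\Big(\frac{(T+\ell\log\ell)\log^2\ell\,\log^2(1/\varepsilon)}{\varepsilon}\Big)
$$

*iterations, for $\lambda=1$ and $\lambda=4\ln(1/\varepsilon)$, respectively.*

### 2.5 Consequences and Variants

Memory can be traded for iterations. With $\lambda=1$ and constant $k$, the bounds (i) and (ii) do not depend on $\ell$ at all, and the memory is $O(\ell^{1+1/k})$.

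Property (i) also transfers linear convergence. Suppose that from each iterate some sequence of $T$ pairs would halve the gap to the optimal value. Then every TG iteration multiplies this gap by at most $1-1/(16\Lambda^2T)$.

Finally, the proof uses only feasibility and inequality (2) for the steps of the benchmark. The theorem therefore remains true if the benchmark may also shorten its steps at will.

## 3. Analysis of the Algorithms

We first isolate three properties of an iteration that permit a comparison with arbitrary runs. We apply them to the greedy policy, show by an example that the established rules have no such guarantee, and then prove Theorem 1. A run that has stopped is at an optimum and satisfies (7), so we only consider runs that have not stopped.

### 3.1 Prerequisites

**Lemma 3** *The gain of the SMO step on $\{i,j\}$ is at least $s(i,j)^2/2$.*

**Proof** Let $\sigma=s(i,j)>0$, $d=d(i,j)$ and $r=\min\{r_i^+,r_j^-\}$. By (4) and (5), $G_i-G_j\ge\sigma d+\sigma^2/(2r)$. It is feasible to move the mass $\mu=\min\{r,\sigma/d\}$, where $\sigma/0=\infty$. This move gains at least

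$$
\Big(\sigma\mu d-\frac{\mu^2d^2}{2}\Big)+\frac{\mu\sigma^2}{2r}.
$$

Both summands are non-negative. The first equals $\sigma^2/2$ if $\mu=\sigma/d$, and the second does if $\mu=r$. The SMO step gains at least as much. ■

The steps of a competing run need not be feasible at our iterate, and they may pass mass through variables that are currently at a bound. The next lemma removes this difficulty. It replaces the gradient by a vector whose differences are bounded for all pairs, feasible or not. We write $\|\cdot\|_0$ for the number of non-zero components.

**Lemma 4** *Let $\sigma>0$ be at least as large as every score at $\alpha$. Then there is $\psi\in\mathbb R^\ell$ with $\psi_i-\psi_j\le\sigma D(j,i)$ for all $i,j$, such that every feasible $\hat\alpha$ satisfies*

$$
f(\hat\alpha)-f(\alpha)\le\langle\psi,\hat\alpha-\alpha\rangle+\frac{\sigma^2}{2}\|\hat\alpha-\alpha\|_0.
$$

**Proof** If all $r_j^-$ vanish, then $\alpha$ is the only feasible point and $\psi=0$ works. Otherwise define $\psi$ by (6). The first claim is the triangle inequality for $D$.

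Let $\Delta=\hat\alpha-\alpha$. If $\Delta_i>0$, then $\Delta_i\le r_i^+$, and the assumption on the scores gives $G_i-\psi_i\le\sigma^2/(2r_i^+)$. If $\Delta_i<0$, then $|\Delta_i|\le r_i^-$, and the choice $j=i$ in (6) gives $\psi_i-G_i\le\sigma^2/(2r_i^-)$. In both cases $\Delta_i(G_i-\psi_i)\le\sigma^2/2$. Sum over $i$ and use $f(\hat\alpha)-f(\alpha)\le\langle G,\Delta\rangle$. ■

Consider any SMO run whose steps are recorded along cheapest simple paths. Let $\mu_t$ be the mass moved in iteration $t$, and let $D_t$ be the cost of its path.

**Definition 5 (balanced run)** *The run is* balanced *if for each iteration $t$ there is $\sigma_t>0$ such that*

**(B1)** *no score at $\alpha^{(t-1)}$ exceeds $\sigma_t$,*

**(B2)** $g_t\ge\sigma_t^2/2$, *and*

**(B3)** $\sigma_t\mu_tD_t\le2g_t$.

We measure the flow after iteration $t$ by $Z_t=\sum_ed_e|\varphi_e|$.

**Lemma 6** *Consider a balanced run. Let $\hat\alpha$ be the end point of any run of $T$ SMO iterations from the same starting point, with total gain $F$. Then $a_t:=f(\hat\alpha)-f(\alpha^{(t)})$ satisfies*

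$$
a_{t-1}\le\sigma_t\big(\Lambda\sqrt{2TF}+Z_{t-1}\big)+\sigma_t^2\min\{T+t-1,\ \ell/2\}.
$$

**Proof** Apply Lemma 4 at $\alpha^{(t-1)}$ with $\sigma=\sigma_t$. Suppose the $n$th competing step moves mass $\hat\mu_n$ from $j_n$ to $i_n$ and gains $\hat g_n$. By (4), (2) and the Cauchy-Schwarz inequality,

$$
\sum_{n=1}^T\hat\mu_n(\psi_{i_n}-\psi_{j_n})\le\sigma_t\Lambda\sum_{n=1}^T\sqrt{2\hat g_n}\le\sigma_t\Lambda\sqrt{2TF}. \tag{8}
$$

The left side is $\langle\psi,\hat\alpha-\alpha^{(0)}\rangle$.

An edge $e$ carrying flow from $j$ to $i$ contributes $|\varphi_e|(\psi_j-\psi_i)$ to $\langle\psi,\alpha^{(0)}-\alpha^{(t-1)}\rangle$. Its traversal from $i$ to $j$ is backward, so $\psi_j-\psi_i\le\sigma_td_e$. Hence this inner product is at most $\sigma_tZ_{t-1}$.

Finally, $\hat\alpha$ and $\alpha^{(t-1)}$ differ in at most $\min\{2(T+t-1),\ell\}$ components. ■

The following recursion is in the style of DeVore and Temlyakov (1996).

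**Lemma 7** *Let $F=a_0>a_1>\dots>a_N>0$ and $g_t=a_{t-1}-a_t$. Let $b,\kappa,\tau_1,\dots,\tau_N$ be positive numbers such that, for $1\le t\le N$,*

$$
g_t\ge\frac{\tau_t^2}{2}\qquad\text{and}\qquad a_{t-1}\le\tau_tb_{t-1},\qquad\text{where } b_t:=b+\kappa\sum_{n\le t}\frac{g_n}{\tau_n}.
$$

*Then $(F/a_N)^p\ge1+pNF/(2b^2)$ with $p=1+2\kappa$.*

**Proof** We use $(1-x)^{-c}\ge1+cx$ for $0<x<1$ and $c>0$. With $x_t=g_t/a_{t-1}$,

$$
b_t\le b_{t-1}(1+\kappa x_t)\le b_{t-1}(a_{t-1}/a_t)^\kappa.
$$

Thus $b_t\le b(F/a_t)^\kappa$, and

$$
x_t\ge\frac{a_{t-1}}{2b_{t-1}^2}\ge\frac{F}{2b^2}\Big(\frac{a_{t-1}}F\Big)^p.
$$

It follows that $(F/a_t)^p\ge(F/a_{t-1})^p(1+px_t)\ge(F/a_{t-1})^p+pF/(2b^2)$. Sum over $t$. ■

### 3.2 The Greedy Policy

**Lemma 8** *Every balanced run has properties (i) and (ii) of Theorem 1.*

**Proof** For (i), take a competing run of $T$ iterations that starts at $\alpha^{(t-1)}$ and gains $F>0$. Lemma 4, the estimate (8) and (B2) give

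$$
F\le\sigma_t\Lambda\sqrt{2TF}+\sigma_t^2T\le2\Lambda\sqrt{g_tTF}+2g_tT.
$$

If $g_t<F/(8\Lambda^2T)$, the right side would be less than $(1/\sqrt2+1/4)F<F$. Taking the supremum over competing runs proves (i).

For (ii), use the notation of Lemma 6. It suffices to show $a_N\le\varepsilon F$, so we may assume $a_N>0$. Put

$$
\tau_0=\sqrt{F/(2T)},\qquad\tau_t=\min\{\tau_0,\sigma_1,\dots,\sigma_t\},\qquad b=\tfrac32\Lambda\sqrt{2TF},\qquad\kappa=4.
$$

We check the hypotheses of Lemma 7. The first follows from (B2). The second holds if $\tau_t=\tau_0$, because $\tau_0b\ge F$. Otherwise $\tau_t=\tau_h=\sigma_h$ for some $1\le h\le t$. By (B3), (B2) and the monotonicity of the $\tau_n$,

$$
Z_{h-1}\le\sum_{n<h}\mu_nD_n\le2\sum_{n<h}\frac{g_n}{\tau_n},\qquad\sigma_h(h-1)\le\sum_{1\le n<h}\tau_n\le2\sum_{n<h}\frac{g_n}{\tau_n}.
$$

Moreover $\sigma_hT\le\tau_0T=\frac12\sqrt{2TF}$. Lemma 6 now yields $a_{t-1}\le a_{h-1}\le\sigma_hb_{h-1}\le\tau_tb_{t-1}$.

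Since $2b^2=9\Lambda^2TF$, Lemma 7 gives $(F/a_N)^9\ge1+N/(\Lambda^2T)$. This proves (ii). ■

**Corollary 9** *At every feasible $\alpha$ and for every $T$, the greedy pair gains at least $\Gamma_T(\alpha)/(8T)$. The greedy policy achieves (7) for all $N\ge T/\varepsilon^9$.*

**Proof** Let $H$ be the complete graph and $\lambda=1$, so that $D=d$ and $\Lambda=1$. Put $\sigma_t=\sqrt{2g_t}$. Then (B1) follows from Lemma 3, (B2) is an equality, and (B3) follows from (2). ■

### 3.3 The Established Selection Rules

We will use the following observation twice. Consider an SVM problem with the linear kernel, and suppose that $\langle w^*,x_i\rangle=y_i+1$ for some vector $w^*$ and all $i$. Define the residual $\xi=w^*-\sum_i\alpha_ix_i$. Because $\sum_i\alpha_i=0$,

$$
f(\alpha)=\tfrac12\|w^*\|^2-\tfrac12\|\xi\|^2\qquad\text{and}\qquad G_i+1=\langle\xi,x_i\rangle. \tag{9}
$$

In the next statement, ties are resolved in favor of the smallest index, and MG and HMG begin with the working set $\{1,2\}$.

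**Theorem 10** *For every $C>2$ there is an SVM problem with five examples and optimal value $C$ that one SMO iteration solves exactly. On this problem, MVP, second order, MG and HMG selection have $f(\alpha^{(N)})\le8N$ for all $N$.*

**Proof** Let $\delta=\sqrt{2/C}<1$ and $y=(-1,1,1,1,-1)$. Use the linear kernel on

$$
x_1=(0,0,0),\quad x_2=(1,\delta,0),\quad x_3=(-1,\delta,0),\quad x_4=(0,\delta,1),\quad x_5=(0,0,1).
$$

Equation (9) applies with $w^*=(0,2/\delta,0)$. The step on $\{4,5\}$ moves mass $C$ and gives $\xi=0$ and $f=C$.

All four rules begin with $\{1,2\}$. This step gains at most $2$ and leaves $\xi=c(-\delta,1,0)$ with $0<c<2/\delta$. In such a state, $(G_i+1)_i=(0,0,2c\delta,c\delta,0)$.

MVP now takes $\{3,1\}$. So does the second order rule, because $x_1$ is closer to $x_3$ than $x_2$ and $x_5$ are. The only pairs that intersect $\{1,2\}$ and can have positive gain are $\{3,1\}$, $\{3,2\}$, $\{4,1\}$ and $\{4,2\}$. Their unclipped gains are $c^2\delta^2$ times

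$$
\frac2{1+\delta^2},\qquad\frac12,\qquad\frac1{2(1+\delta^2)},\qquad\frac14,
$$

and the first is the largest.

The unclipped step on $\{3,1\}$ leads to $\xi=c'(\delta,1,0)$ with $c'=c(1-\delta^2)/(1+\delta^2)>0$. It is feasible, since afterwards $-\alpha_1=\alpha_2+\alpha_3=C-c'/\delta<C$. Hence MG and HMG select it too. Its gain is at most $2c^2\delta^2\le8$. The new residual is of the same form with the roles of $2$ and $3$ exchanged, and the argument repeats. ■

### 3.4 The Transport-Gain Algorithm

The large exponent in (ii) arises because the bound of Lemma 6 grows with the history of the run. The factor $\lambda$ makes it expensive to increase the flow by forward traversals. But the selection rule does not control the step size, so a backward traversal can overshoot and create flow in the opposite direction. The next lemma shows that overshoots do not accumulate.

**Lemma 11** *If a balanced run has gained at most $F$ in its first $t$ iterations, then*

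$$
Z_t\le\Lambda\sqrt{2mF}+\frac2\lambda\sum_{n\le t}\frac{g_n}{\sigma_n}.
$$

**Proof** A forward traversal in iteration $n$ increases $|\varphi_e|$ by $\mu_n$. A backward traversal replaces it by $\big||\varphi_e|-\mu_n\big|\le\max\{|\varphi_e|,\mu_n\}$. By induction, $|\varphi_e|\le S_e+M_e$. Here $S_e$ is the sum of the masses of all forward traversals of $e$, and $M_e$ is the largest mass of any traversal of $e$, or zero if there was none.

The forward edges of the $n$th path have total length at most $D_n/\lambda$. By (B3),

$$
\sum_ed_eS_e\le\frac1\lambda\sum_{n\le t}\mu_nD_n\le\frac2\lambda\sum_{n\le t}\frac{g_n}{\sigma_n}.
$$

The whole $n$th path has length at most $D_n$. By (4) and (2),

$$
\sum_e(d_eM_e)^2\le\sum_{n\le t}(\mu_nD_n)^2\le\Lambda^2\sum_{n\le t}2g_n\le2\Lambda^2F.
$$

The Cauchy-Schwarz inequality gives $\sum_ed_eM_e\le\Lambda\sqrt{2mF}$. ■

**Proof of Theorem 1** Let $\sigma_t$ be the maximal score in iteration $t$. Then (B1) holds by definition and (B2) by Lemma 3. For the selected pair, (5) and (2) give $\sigma_t\mu_tD_t\le\mu_t(G_i-G_j)\le2g_t$. So the run is balanced, and Lemma 8 proves (i) and (ii).

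For (iii), use the notation of Lemma 6 and again assume $a_N>0$. Since $H$ is connected, $\ell/2\le m$. Lemmas 6 and 11 give, for $t\le N$,

$$
a_{t-1}\le\sigma_t\Big(\Lambda\sqrt{2TF}+\Lambda\sqrt{2mF}+\sigma_tm+\frac2\lambda\sum_{n<t}\frac{g_n}{\sigma_n}\Big).
$$

We apply Lemma 7 with

$$
\tau_t=\sigma_t,\qquad\kappa=2/\lambda,\qquad b=\Lambda\sqrt{2F}\big(\sqrt T+\tfrac32\sqrt m\big).
$$

If $\sigma_t\le\sqrt{F/(2m)}$, its second hypothesis follows from the bound on $a_{t-1}$. Otherwise it follows from $\sigma_tb\ge F$. By the Cauchy-Schwarz inequality, $2b^2\le13\Lambda^2F(T+m)$. Therefore

$$
(F/a_N)^{1+4/\lambda}\ge\frac N{13\Lambda^2(T+m)}\ge\varepsilon^{-(1+4/\lambda)}.
$$

Thus $a_N\le\varepsilon F$ for every competing run, which is (7). ■

## 4. Limits of Working Set Selection

We now turn to lower bounds. We call a rule *efficient* if, given a rational SVM problem and a number $N$, it deterministically outputs its first $N$ working sets in time polynomial in $N$ and the input length. It may also be given $T$ and $\varepsilon$.

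Theorem 1 applies to a rule that is efficient in this sense. Take the complete graph and an integer $\lambda$, compare all scores, and round the edge lengths up to rationals within a factor of two. Then (4) holds with $\rho=2$, and the proofs are unchanged.

### 4.1 Number of Kernel Evaluations

For a general kernel, the quadratic preprocessing cost is necessary even for $T=1$. We count all evaluations, including that of $K_{ij}$ for a step on $\{i,j\}$.

**Theorem 12** *Let $\ell$ be even and $N$ arbitrary. Suppose a randomized SMO algorithm accesses $K$ only by evaluating at most $Q$ entries. Suppose that on every SVM problem with $\ell$ examples it gains $\Gamma_1(0)/2$ within $N$ iterations with probability at least $\frac12$. Then $Q\ge\ell^2/8$.*

**Proof** Let $C>4N$ and give half of the examples each label. Let the feature vectors be orthonormal, except that one uniformly random pair with opposite labels coincides. The step on this pair gains $2C$.

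All other pairs have $d^2=2$, so their steps satisfy $\mu_t^2\le g_t$ by (2). A run that avoids the special pair has $f\le\|\alpha\|_1\le2\sum_t\mu_t\le2\sqrt{Nf}$, and hence $f\le4N<C$. So a successful run must evaluate the special entry. Until it does, it behaves as on the identity matrix. The success probability is therefore at most $Q/(\ell^2/4)$. ■

### 4.2 Dependence on the Accuracy

**Theorem 13** *Let $0<\gamma<1$ and let $p$ be a polynomial. Unless P = NP, no efficient rule for SMO achieves (7) within $p(\ell,T)/\varepsilon^{1-\gamma}$ iterations for all SVM problems, all $T$ and all $\varepsilon$.*

**Proof** Given $c_1,\dots,c_n\in\{0,1\}^n$, it is NP-hard to decide whether $\sum_ks_kc_k=0$ for some signs $s_k=\pm1$. This is the question whether a set system has discrepancy zero (Charikar et al., 2011), padded with zeros. Assume $n\ge5$. Let $\theta=n^{-\beta}$, where the constant integer $\beta\ge5$ is fixed below, and let $N=\theta^{-2}n^{-4}$.

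*The problem.* Use the linear kernel on $\mathbb R^n\times\mathbb R^n\times\mathbb R^{2n}$ and $C=\theta^{-2}$. For each $k$ and each $s=\pm1$ create two *twins*:

$$
(0,\ 0,\ \theta^{-6}\mathbf e_{k,s})\ \text{ with label }-1,\qquad(\mathbf e_k,\ s\theta c_k,\ \theta^{-6}\mathbf e_{k,s})\ \text{ with label }+1.
$$

Equation (9) applies with $w^*=((2,\dots,2),0,0)$, so $f=2n-\frac12\|\xi\|^2$. Write $\xi=(a,b,h)$ for the three blocks.

*Arbitrary runs.* Consider any run of at most $N$ iterations. By (2), each step has $\mu d\le2\sqrt n$. All distances are at least $1$, so no $|\alpha_i|$ reaches $C$.

A step on two examples that are not twins has $d\ge\theta^{-6}$, and changes $(a,b)$ by at most $6\sqrt n\,\theta^6$ in norm. The changes caused by all such steps sum to at most $\theta^4$.

A step on the twins $(k,s)$ subtracts $\mu(\mathbf e_k,s\theta c_k,0)$ from $\xi$, where we now let $\mu$ be signed. This $\mu$ lies between $0$ and

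$$
\mu^\circ=\frac{a_k+s\theta\langle b,c_k\rangle}{1+\theta^2\|c_k\|^2},
$$

and it equals $\mu^\circ$ if $\mu^\circ>0$. Call $k$ *visited* once such a step has occurred, and let $s_k$ be the sign used at the first visit. We claim that at all times

$$
\Big\|b+2\theta\sum_{k\text{ visited}}s_kc_k\Big\|\le\theta. \tag{10}
$$

Suppose (10) has held so far. Then $\|b\|\le3n^{3/2}\theta$. Whenever $|a_k|\le3$, it follows that

$$
|a_k-\mu^\circ|\le3n\theta^2+3n^2\theta^2\le4n^2\theta^2.
$$

Just before the first visit of $k$ we have $|a_k-2|\le\theta^4$. This visit is therefore unclipped, has $|\mu-2|\le5n^2\theta^2$, and leaves $|a_k|\le4n^2\theta^2$. A later visit replaces $a_k$ by a number between $a_k$ and $a_k-\mu^\circ$. So $|a_k|\le5n^2\theta^2$ from then on, and later visits have $|\mu|\le9n^2\theta^2$.

Each twin step thus changes the vector in (10) by at most $9n^{5/2}\theta^3$ in norm. Since $9Nn^{5/2}\theta^3+\theta^4\le\theta$, the claim follows by induction.

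If the run ends with $\|\xi\|<\theta$, then every $k$ is visited, and (10) shows that the integer vector $\sum_ks_kc_k$ has norm less than one. The signs of the first visits then solve the instance.

*The reduction.* Suppose a solution exists. Visit each $k$ once, with its sign in that solution. The estimates above give $\|a\|\le4n^{5/2}\theta^2$, $\|b\|\le9n^{7/2}\theta^3$ and $h=0$. Hence $\|\xi\|\le\theta/2$ and $\Gamma_n(0)\ge2n-\theta^2/8$.

For $T=n$ and $\varepsilon=\theta^2/(8n)$, inequality (7) then implies $\|\xi\|^2\le\frac34\theta^2$. Choose $\beta$ so large that $p(4n,n)/\varepsilon^{1-\gamma}\le N$ for all $n\ge5$. The first $N$ working sets of the rule reveal a solution whenever one exists, and $N$ is polynomial in $n$. ■

### 4.3 Larger Working Sets

For pairs, Lemma 4 shows that a run profits little from passing mass through intermediate variables. With three variables per step this fails, because one step can enable another. Then no efficient rule secures a constant fraction of the benchmark, or even a fraction $T^{\gamma-1}$.

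**Theorem 14** *Fix $q\ge3$, $0<\gamma<1$ and a polynomial $p$. Unless P = NP, no efficient rule with working sets of size at most $q$ gains $T^{\gamma-1}\,\Gamma_T^q(0)$ within $p(\ell,T)$ iterations for all SVM problems and all $T$.*

**Proof** Björklund et al. (2004) proved that, unless P = NP, the longest path in a Hamiltonian digraph on $n$ vertices cannot be approximated in polynomial time within a factor $n^{1-c}$, for any fixed $c>0$. We show that a rule as in the theorem finds a path with $\Omega(n^\gamma)$ vertices. We may assume that the digraph has no loops or parallel arcs.

*The problem.* Replace each vertex $u$ by nodes $u^-$ and $u^+$, with labels $-1$ and $+1$, and an arc $(u^-,u^+)$. Replace each original arc $(u,u')$ by $(u^+,u'^-)$. Add a node $o$ with label $-1$ and an arc $e_0=(o,u_0^-)$, for an arbitrary vertex $u_0$. The underlying undirected graph is simple and has no triangles.

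A *trail* is a directed walk that repeats no arc and either is empty or starts with $e_0$. A trail $W$ with $|W|$ arcs yields a simple path with $\lfloor|W|/2\rfloor$ vertices in the original digraph. There is a trail with $T:=2n$ arcs.

Create one example for each node. For each arc $e=(i,j)$ create a *main* example and $q-3$ *auxiliary* examples, all with label $y_e:=-y_j$. With $\nu=1-3/(2q)\in[\frac12,1)$, define

$$
\omega_e=y_e\Big(\mathbf e_{\mathrm{main}(e)}+\frac1q\sum_{h\in\mathrm{aux}(e)}\mathbf e_h-\nu\mathbf e_i-\nu\mathbf e_j\Big)\in\mathbb R^\ell.
$$

This vector has $q$ non-zero components. They sum to zero and have absolute values in $[1/q,1]$. Moreover $y^{\mathsf T}\omega_e=2\nu$ for $e\ne e_0$, and $y^{\mathsf T}\omega_{e_0}=4\nu$.

Let $C=1$ and use the linear kernel. The node examples and auxiliary examples are distinct coordinate vectors multiplied by a large number $R$. The main example of $e$ is determined by $\sum_h(\omega_e)_hx_h=0$. The null space of $K$ is then spanned by the $\omega_e$. Along $\omega_e$, the function $f$ is linear with slope $y^{\mathsf T}\omega_e\ge1$.

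*Possible steps.* A combination of $k\ge2$ of the $\omega_e$ with non-zero coefficients has $k(q-2)$ non-zero components on main and auxiliary examples. For $k\ge4$ this exceeds $q$. For $k\in\{2,3\}$ the arcs form a forest, whose leaves contribute at least two further components, and $2(q-2)+2>q$. So every null vector with at most $q$ non-zero components is a multiple of a single $\omega_e$.

The entries of $K/R^2$ belong to a finite set that depends only on $q$. Hence the non-zero eigenvalues of its principal submatrices of order at most $q$ are bounded below by a constant $c_q>0$. Since $f\le\ell$, inequality (1) gives $\Delta^{\mathsf T}K\Delta\le2\ell$ for every step $\Delta$. Put $\eta=\sqrt{2\ell/c_q}/R$. If the working set is the support of some $\omega_e$, then $\Delta$ is within distance $\eta$ of a multiple of $\omega_e$. For all other working sets, $\|\Delta\|\le\eta$.

*Runs follow trails.* For a trail $W$ put $\alpha^W=\sum_{e\in W}\omega_e$. This point is feasible, and the main variables of the arcs in $W$ have absolute value $C=1$. If $W$ is not empty, the variables of $o$ and of the last node have absolute value $\nu$. All other node variables vanish.

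Define $M_e(\alpha)$ as the minimum of $(U_h-\alpha_h)/(\omega_e)_h$ over the positive components of $\omega_e$ and $(L_h-\alpha_h)/(\omega_e)_h$ over the negative ones. For feasible $\alpha$, this is the longest feasible step along $\omega_e$. The function $M_e$ is $q$-Lipschitz in the maximum norm, and $M_e(\alpha+\mu\omega_e)=M_e(\alpha)-\mu$.

If appending $e$ to $W$ gives a trail, then $M_e(\alpha^W)=1$. Otherwise $M_e(\alpha^W)=0$, because either the main variable or the variable of the tail of $e$ blocks the step.

Let $\eta_0=0$ and $\eta_t=(q+1)(\eta_{t-1}+\eta)$. We claim that for every run

$$
\|\alpha^{(t)}-\alpha^{W_t}\|_\infty\le\eta_t. \tag{11}
$$

Here $W_0$ is empty. We obtain $W_t$ from $W_{t-1}$ by appending $e$ if the $t$th working set is the support of $\omega_e$ and the result is a trail. Otherwise $W_t=W_{t-1}$.

The induction step is immediate unless the working set is the support of some $\omega_e$. In that case $\alpha^{(t)}$ is within $\eta_{t-1}+\eta$ of $\alpha^{W_{t-1}}+\mu\omega_e$ for some $\mu$. The sub-problem is solved exactly and $f$ increases along $\omega_e$, so $M_e(\alpha^{(t)})=0$. Hence

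$$
|\mu-M_e(\alpha^{W_{t-1}})|\le q(\eta_{t-1}+\eta),
$$

which proves (11).

*The reduction.* Let $N=\lceil\max\{T,p(\ell,T)\}\rceil$. We have $\eta_t\le(q+2)^t\eta$. Therefore an integer $R$ with polynomially many digits ensures $\eta_t\le1/(2q\ell)$ for all $t\le N$.

A run that follows a trail of length $T$ has $M_e\ge\frac12$ before each of its steps, so each step gains at least $\frac12$. Thus $\Gamma_T^q(0)\ge T/2$, and the rule must reach $f\ge T^\gamma/2$. On the other hand, (11) gives

$$
f(\alpha^{(N)})\le\|\alpha^{(N)}\|_1\le2|W_N|+3.
$$

So $W_N$ has $\Omega(n^\gamma)$ arcs, and it can be read off the working sets in polynomial time. ■

## 5. Conclusion

For SMO, selecting by functional gain is close to the best that any selection can do, and the kernel matrix need not be stored to achieve this. A graph with $O(\ell\log\ell)$ edges suffices to keep every iteration within a factor $O(\log^2\ell)$ of the best average gain of any sequence of pairs from the same point. Favoring steps that cancel earlier transports brings the total gain within a factor $1-\varepsilon$ of the best sequence. Unless P = NP, the resulting exponent of $1/\varepsilon$ is optimal, and two is the only fixed working set size for which such a rule exists.

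These results are theoretical. We have not measured running times, and on benign data the graph search may cost more than it saves. Two questions remain open. The first is whether $T+m$ in Theorem 1(iii) can be replaced by $T$, which matters when $T$ is much smaller than $\ell$. The second is whether the factor $\log^2\ell$ can be removed while keeping nearly linear memory and time per iteration.
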